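# Underdetermined quasilinear first-order systems in two or more variables are generically completely controllable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $\ell$ quasilinear first-order equations for $q>\ell$ functions of $d\ge2$ variables, with smooth coefficients depending on the variables and the unknowns. For a residual set of such systems, every continuous map is a uniform limit of $C^\infty$ solutions. Any continuous state can be steered to any other in any positive time, by a solution that is smooth between the two end times and continuous up to them. Solutions that satisfy an algebraic regularity condition are generic among all solutions, and they can be patched smoothly. One surplus unknown suffices for the approximation theorem, in contrast to the case $d=1$. The results persist when the coefficient of the time derivative is a prescribed constant matrix, of arbitrary rank if $d\ge3$ and of full row rank if $d=2$.

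## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathbb T$ | the circle $\mathbb R/2\pi\mathbb Z$, with coordinate $\theta$ |
| $\langle F\rangle$ | the mean of $F$ over $\theta\in\mathbb T$ |
| $\partial_\theta^{-1}F$ | the primitive with mean zero of a function $F$ with mean zero |
| $\Vert f\Vert_{r,K}$ | the supremum over $K$ of the derivatives of $f$ of order at most $r$; we omit $K$ if it is the whole domain |
| $C_c^\infty(U)$ | smooth maps with compact support in $U$ |
| $C_0^\infty(G)$ | smooth maps on $G$ that vanish with all derivatives on $\partial G$ |
| $e_i$ | the $i$-th standard unit vector |
| near $K$ | on some open set containing $K$ |

## 1 Introduction

This paper is concerned with quasilinear systems

$$P_S(w):=\sum_{i=1}^dE_i(t,w)\,\partial_iw-a(t,w)=0\tag{1.1}$$

for an $\mathbb R^q$-valued map $w$ of $t=(t_1,\dots,t_d)$. The system $S=(E_1,\dots,E_d,a)$ consists of smooth maps $E_i:\mathbb R^d\times\mathbb R^q\to\mathbb R^{\ell\times q}$ and $a:\mathbb R^d\times\mathbb R^q\to\mathbb R^\ell$. We regard $t_1$ as time, and $w$ collects states and inputs. The matrices $E_i$ may lose rank, so (1.1) is a partial differential-algebraic equation. *Solutions* are always of class $C^\infty$. The solutions on $\mathbb R^d$ form the *behaviour* $\mathfrak B_S$.

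We ask how large the set of controllable systems is. For linear ordinary differential equations with constant coefficients, controllability is generic [Won85]. Kirchhoff [Kir20], see also [IK21], treated the differential-algebraic equation $\frac{\mathrm d}{\mathrm dt}(Ex)=Ax+Bu$ with $\ell$ equations, $n$ states and $m$ inputs. Complete controllability is generic there exactly when $\ell<n+m$, that is, when there are fewer equations than unknowns. These proofs start from rank criteria, which are not available for (1.1). We show that the same count of equations is nevertheless sufficient.

**Main result** (Section 6). *Let $d\ge2$ and $1\le\ell<q$. Every system in a residual set has the following properties.*

1. *On every open subset of $\mathbb R^d$, every continuous map is a uniform limit of solutions.*
2. *Any two continuous states are joined in any time $T>0$ by a map that is a solution for $0<t_1<T$ and continuous for $0\le t_1\le T$.*
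3. *Regular solutions (Definition 4.1) given near two disjoint closed sets extend to one global solution. Regular solutions are generic in $\mathfrak B_S$.*

In Gromov's terminology, this is a relative $C^0$-dense $h$-principle for regular $C^\infty$ solutions. It is a nonlinear effect, since a uniform limit of solutions of a linear system solves it in the sense of distributions. It also depends on having several variables: property 1 fails generically if $d=1$ and $q=\ell+1$.

The outlook of [Kir20] asks what happens when $E$ is required to be singular. Linear answers are given in [IK23, IKS23]. Our theorem also holds in this relative form. It covers

$$\partial_1(Ex)=\sum_{j=2}^dA_j(t,x)\,\partial_jx+a(t,x)+Bu\tag{1.2}$$

with prescribed constant matrices $E$ and $B$, where $\operatorname{rk}B=m<\ell<n+m$. The matrix $E$ is arbitrary if $d\ge3$. If $d=2$ we require $\operatorname{rk}[E,B]=\ell$.

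Section 2 fixes the notion of genericity. Section 3 shows that linear operators outside an algebraic variety of large codimension have a differential right inverse. Section 4 deduces that any solution can be made persistent by a small change of the system. Section 5 is the main construction: two nested oscillations turn any smooth map into a uniformly close one whose residual is small *with all its derivatives*. In Section 6 we absorb this residual into the coefficient $a$ and conclude by Baire's theorem.

The closest earlier results are the following. Shankar [Sha14] proved generic controllability, in the sense of patching [PS98], for underdetermined linear systems with constant coefficients. Generic results for nonlinear ordinary differential equations go back to Lobry [Lob72]. Gromov [Gro86, §2.3.8] proved that generic underdetermined linear operators have differential right inverses; see also [DeL17]. With his implicit function theorem, such inverses yield solutions near a given solution. They are used for local controllability of quasilinear hyperbolic systems in [ACO17].

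Gromov's passage from such local statements to global ones relies on invariance under diffeomorphisms, which (1.1) lacks. Convex integration for first-order equations [Gro86, §2.4], [Spr98] gives solutions of finite smoothness and uses that the equation is curved in a derivative $\partial_iw$, whereas (1.1) is affine in it. Sections 3 and 4 adapt Gromov's ideas. As far as I know, the construction in Section 5 and the main result are new.

## 2 Genericity: definitions and elementary properties

Let $\Sigma$ be the Fréchet space of all systems $S$, with locally uniform convergence of all derivatives. For $E\in\mathbb R^{\ell\times q}$ let $\Sigma^E$ be the closed affine subspace on which $E_1\equiv E$. We write $\omega$ for the second argument of the coefficients.

**Definition 2.1** (Reference set, genericity). A *reference set* $\mathcal R$ is $\Sigma$ or one of the spaces $\Sigma^E$. Every index $i\in\{1,\dots,d\}$ is called *free*, except $i=1$ when $\mathcal R=\Sigma^E$. The reference set is *admissible* if $d\ge2$, $1\le\ell<q$ and one of the following holds:

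- $\mathcal R=\Sigma$;
- $\mathcal R=\Sigma^E$ and $\operatorname{rk}E=\ell$;
- $\mathcal R=\Sigma^E$ and $d\ge3$.

A subset of a complete metrizable space is *generic* if it contains a countable intersection of open dense sets.

Generic sets are dense by Baire's theorem. Until the end of Section 6.3 we fix an admissible $\mathcal R$. The empty set has codimension $\infty$. We use the elementary dimension theory of semialgebraic sets [BCR98, Ch. 2].

**Lemma 2.2.** *Over $\mathbb R$ or $\mathbb C$, the tuples of free matrices $E_i$ for which all of $E_1,\dots,E_d$ have rank less than $\ell$ form a variety $\mathbb W$ of codimension greater than $d$.*

*Proof.* Each free matrix contributes codimension $q-\ell+1\ge2$. In the three cases of Definition 2.1, the codimension is therefore at least $2d$, infinite, and at least $2(d-1)>d$. ∎

**Lemma 2.3.** *Let $Z\subseteq\mathbb R^N$ be semialgebraic of codimension greater than $k$. Let $\varphi:\mathbb R^k\to\mathbb R^N$ and $T:\mathbb R^k\to GL(\mathbb R^N)$ be smooth. Then almost every $\pi\in\mathbb R^N$ satisfies $\varphi(t)+T(t)\pi\notin Z$ for all $t$.*

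*Proof.* The other $\pi$ form the image of $\mathbb R^k\times Z$ under the smooth map $(t,z)\mapsto T(t)^{-1}(z-\varphi(t))$. The domain is a finite union of manifolds of dimension less than $N$. ∎

The next observation is the familiar one behind generic continuity theorems such as [For51].

**Lemma 2.4.** *Let $\mathcal A_k\subseteq\mathcal R$, $k\in\mathbb N$, be open. Then a generic $S$ belongs to every $\mathcal A_k$ in whose closure it lies.*

*Proof.* The boundary of an open set is closed and nowhere dense. ∎

## 3 Rank properties

For $\mathcal R=\Sigma$, the result of this section is due to Gromov [Gro86, §2.3.8(E)], as are the ideas of passing to the adjoint and of using noncharacteristic directions. We give a full proof because we also need the case of a prescribed $E_1$.

Let $c_\nu$ run through the entries of the free matrices $E_i$ and of one further $\ell\times q$ matrix $C$. Let $R$ be the complex polynomial ring in indeterminates $c_{\nu,\alpha}$, $\alpha\in\mathbb N^d$, where $c_{\nu,0}=c_\nu$. It carries the derivations $D_i$ with $D_i(c_{\nu,\alpha})=c_{\nu,\alpha+e_i}$. The indeterminates with $|\alpha|\le N$ generate a subring $R_N$ and are the coordinates of the complex jet space $J^N$.

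Let $\mathcal D$ be the ring of differential operators in the $D_i$ with coefficients in $R$. Put

$$L=\sum_{i=1}^dE_iD_i+C\in\mathcal D^{\ell\times q}.$$

**Definition 3.1.** Let

$$\mathcal I=\{\Delta\in R\mid L\circ M=\Delta I_\ell\text{ for some }M\in\mathcal D^{q\times\ell}\}.$$

This is an ideal, since $L\circ(M\circ h)=\Delta hI_\ell$ for $h\in R$. Let $\mathbb V_N\subseteq J^N$ be the zero set of $\mathcal I\cap R_N$.

**Lemma 3.2.** $\mathcal I\ne\{0\}$.

*Proof.* Since $q>\ell$, there is an $N$ with $q\binom{N+d}d>\ell\binom{N+1+d}d$. For the formal adjoint $L^*=-\sum_iD_i\circ E_i^\top+C^\top$ write

$$D^\alpha\circ L^*=\sum_{|\beta|\le N+1}T_{\alpha\beta}D^\beta,\qquad|\alpha|\le N.$$

For $p\in J^{N+1}$, the block matrix $T(p)$ sends the $(N+1)$-jet $\lambda=(\lambda_\beta)$ of a $\mathbb C^\ell$-valued function to the $N$-jet of its image under $L^*$. If $\lambda_0\ne0$, the $N$-jet of $C^\top\lambda$ depends linearly and surjectively on the $N$-jet of $C$. Hence the set of pairs $(p,\lambda)$ with $T(p)\lambda=0$ and $\lambda_0\ne0$ has dimension at most

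$$\dim J^{N+1}+\ell\tbinom{N+1+d}d-q\tbinom{N+d}d<\dim J^{N+1}.$$

For $p$ outside a proper variety, $T(p)\lambda=0$ therefore implies $\lambda_0=0$. Thus appending the block row $[I_\ell,0,\dots,0]$ does not raise the rank of $T$ over the fraction field of $R$. Clearing denominators gives $M'\circ L^*=\Delta I_\ell$ with $M'\in\mathcal D^{\ell\times q}$ and $\Delta\ne0$. Taking adjoints shows that $\Delta\in\mathcal I$. ∎

For $\delta\in R$ put $E(D\delta)=\sum_iD_i(\delta)E_i$.

**Lemma 3.3.** *If $\delta\in\sqrt{\mathcal I}$, then every $\ell\times\ell$ minor $\mu$ of $E(D\delta)$ lies in $\sqrt{\mathcal I}$.*

*Proof.* Assume $\mu\ne0$ and admit coefficients in $R[1/\mu]$. Then $E(D\delta)$ has a right inverse $H$. Suppose that $L\circ M=\delta^kI_\ell$ with $k\ge1$. Then

$$L\circ(\delta^kI_q-M\circ L)=L\circ\delta^k-\delta^kL=k\,\delta^{k-1}E(D\delta).$$

Composing with $H/k$ on the right lowers the exponent from $k$ to $k-1$. By induction, $L\circ M=I_\ell$ for some $M$ with coefficients in $R[1/\mu]$. For large $k$ the operator $M\circ\mu^k$ has coefficients in $R$, so $\mu^k\in\mathcal I$. ∎

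**Proposition 3.4.** *There is an $N$ with $\operatorname{codim}\mathbb V_N>d$.*

*Proof.* Assume the contrary.

(A) Let $\mathrm{pr}:J^{N+1}\to J^N$ be the projection. As $\mathbb V_{N+1}\subseteq\mathrm{pr}^{-1}(\mathbb V_N)$, the codimensions do not decrease with $N$. They are eventually positive by Lemma 3.2. So for some $N$, both $\mathbb V_N$ and $\mathbb V_{N+1}$ have the same codimension $c\in\{1,\dots,d\}$. An irreducible component of $\mathbb V_{N+1}$ of codimension $c$ must then equal $\mathrm{pr}^{-1}(Z)$ for a component $Z$ of $\mathbb V_N$ of codimension $c$.

(B) Let $k\le N$ be minimal such that $Z$ is the preimage of a variety $Z_0\subseteq J^k$. We claim that there are $\delta\in R_k$ vanishing on $Z_0$ and an indeterminate $c_{\nu,\alpha}$ with $|\alpha|=k$ such that $\partial\delta/\partial c_{\nu,\alpha}$ does not vanish identically on $Z_0$.

Otherwise the ideal of $Z_0$ is stable under all these partial derivatives. By Taylor's formula, $Z_0$ is then invariant under translations in the coordinates of order $k$. This contradicts the minimality of $k$ or, if $k=0$, the inequality $c\ge1$.

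(C) Choose $h\in R_N$ that vanishes on the other components of $\mathbb V_N$ but not identically on $Z$. The Nullstellensatz gives $h\delta\in\sqrt{\mathcal I}$. By Lemma 3.3, the matrix $E(D(h\delta))$ has rank less than $\ell$ on $\mathbb V_{N+1}$. On $\mathrm{pr}^{-1}(Z)$ it equals $hE(D\delta)$. By irreducibility,

$$\operatorname{rk}E(D\delta)<\ell\quad\text{on }\mathrm{pr}^{-1}(Z).\tag{3.1}$$

(D) Fix $p\in Z_0$ at which the derivative from (B) is nonzero. The coordinates of order $k+1$ are unconstrained on $\mathrm{pr}^{-1}(Z)$, and $(D_1\delta,\dots,D_d\delta)$ is an affine function of them. This function is onto $\mathbb C^d$. Indeed, a relation with coefficients $\kappa_i$ between the linear parts of its components gives

$$\Big(\sum_i\kappa_i\zeta_i\Big)\sum_{|\alpha|=k}\frac{\partial\delta}{\partial c_{\nu,\alpha}}(p)\,\zeta^\alpha=0\quad\text{in }\mathbb C[\zeta_1,\dots,\zeta_d],$$

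and hence $\kappa=0$. In particular, every unit vector is a value. By (3.1), all $E_i$ have rank less than $\ell$ at $p$. Such $p$ are Zariski dense in $Z_0$, so $Z$ lies over $\mathbb W$. This contradicts Lemma 2.2, because $c\le d$. ∎

## 4 Regular solutions

The linearization of $P_S$ at a smooth map $w$ is

$$L_{S,w}h=\sum_iE_i(t,w)\partial_ih+\sum_i\partial_\omega E_i(t,w)[h]\,\partial_iw-\partial_\omega a(t,w)h.$$

It has the form of $L$, so elements of $R$ can be evaluated on the derivatives of its coefficients.

**Definition 4.1** (Regular solution). A solution $w$ of $S$ is *regular at $t$* if some $\Delta\in\mathcal I$, evaluated on $L_{S,w}$, is nonzero at $t$. It is *regular* if it is regular at every point of its domain.

Let $w$ be regular on a compact set. Then finitely many $\Delta_k\in\mathcal I$ have no common zero there. So the real polynomial $\Delta=\sum_k\Delta_k\overline{\Delta_k}\in\mathcal I$ has no zero there. Taking real parts, we find a real $M$ with $L\circ M=\Delta I_\ell$. For all $(S',w')$ close to $(S,w)$, evaluating $M\circ\Delta^{-1}$ gives a differential operator $M_{S',w'}$ with

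$$L_{S',w'}\circ M_{S',w'}=I_\ell.\tag{4.1}$$

Its coefficients are fixed smooth functions of finitely many derivatives of the coefficients of $L_{S',w'}$.

**Lemma 4.2.** *Let $S\in\mathcal R$, and let $w\in C^\infty(\mathbb R^d,\mathbb R^q)$ solve $S$ on a closed ball $Q$. Then every neighbourhood of $S$ in $\mathcal R$ contains a system of which $w$ is a regular solution on $Q$.*

*Proof.* Take $N$ from Proposition 3.4. Let $\pi_0$ and $\pi_i$, for free $i$, be $\ell\times q$ matrix polynomials in $t$ of degree at most $N$. Define $S'$ by

$$E_i'=E_i+\pi_i(t),\qquad a'=a+\sum_{i\text{ free}}\pi_i(t)\partial_iw(t)-\pi_0(t)\big(\omega-w(t)\big).$$

Then $P_{S'}(w)=P_S(w)$ and $L_{S',w}=L_{S,w}+\sum\pi_i\partial_i+\pi_0$. The real points of $\mathbb V_N$ have codimension greater than $d$. By Lemma 2.3, there are arbitrarily small $\pi$ for which the $N$-jets of $L_{S',w}$ avoid them. ∎

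We use the following form of the Nash–Moser theorem [Ham82, Theorem III.1.1.3]: *a smooth tame map from an open subset of a tame Fréchet space to a tame Fréchet space is locally surjective, and hence open, if its derivative has a smooth tame family of right inverses.* For a compact manifold $G$ with boundary, $C^\infty(G)$ and $C_0^\infty(G)$ are tame [Ham82, II.1.3]. Nonlinear differential operators and composition are smooth tame maps [Ham82, II.2.2].

**Lemma 4.3.** *Let $G\subseteq\mathbb R^d$ be a compact domain with smooth boundary, not necessarily connected. Let $w\in C^\infty(G)$ be a regular solution of $S$.*

*(i) If $O$ is a neighbourhood of $w$ in $C^\infty(G)$, then every $S'\in\mathcal R$ close enough to $S$ has a regular solution in $O$.*

*(ii) Let $O_0$ be a neighbourhood of $0$ in $C_0^\infty(G)$. If $w'$ is close enough to $w$ in $C^\infty(G)$ and $P_S(w')\in C_0^\infty(G)$, then $w'+h$ is a regular solution of $S$ for some $h\in O_0$.*

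*Proof.* (i) Restrict the coefficients to a closed ball whose interior contains the graph of $w$. Near $(S,w)$, the map $(S',w')\mapsto(S',P_{S'}(w'))$ is smooth tame. By (4.1), its derivative has the smooth tame family of right inverses

$$(\dot S,g)\mapsto\big(\dot S,\;M_{S',w'}(g-P_{\dot S}(w'))\big).$$

The map is therefore open near $(S,w)$, and it sends $(S,w)$ to $(S,0)$. Regularity on $G$ is an open condition.

(ii) Consider the map $(w',h)\mapsto(w',P_S(w'+h)-P_S(w'))$ of $C^\infty(G)\times C_0^\infty(G)$ into itself. Near $(w,0)$, its derivative has the right inverses

$$(\dot w,g)\mapsto\big(\dot w,\;M_{S,w'+h}\big(g-(L_{S,w'+h}-L_{S,w'})\dot w\big)\big).$$

The second component lies in $C_0^\infty(G)$, because $M_{S,w'+h}$ is a differential operator and its argument lies in $C_0^\infty(G)$. So the map is open near its fixed point $(w,0)$. For $w'$ close to $w$, it takes the value $(w',-P_S(w'))$ at some $(w',h)$ with $h$ as small as required. ∎

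## 5 Approximate solutions

In the next definition and lemma, $P$ is any operator of the form (1.1), with any number of unknowns. Its coefficients need only be defined near the graph of $v$.

**Definition 5.1** (Attainability). Let $v$ be smooth on an open set $U\subseteq\mathbb R^d$. A map $g\in C_c^\infty(U,\mathbb R^\ell)$ is *attainable at $v$ in $U$* if for all $r\in\mathbb N$ and $\eta>0$ there is an $h\in C_c^\infty(U)$ with

$$\Vert h\Vert_0<\eta,\qquad\Vert P(v+h)-P(v)-g\Vert_r<\eta.$$

### 5.1 Oscillations in a plane

Fast oscillations of two inputs produce their Lie bracket; see for example [SL91]. We need a version of this fact that controls all derivatives of the residual.

**Lemma 5.2.** *Suppose that $E_j(t,v(t))$ has rank $\ell$ on $U$, and that $X,Y\in C_c^\infty(U)$ take values in its kernel. Then*

$$g=\tfrac12\big(\partial_\omega E_j(t,v)[Y]\,X-\partial_\omega E_j(t,v)[X]\,Y\big)$$

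*is attainable at $v$ in $U$.*

*Proof.* Let $K=\operatorname{supp}X\cup\operatorname{supp}Y$, and let $E_j^+(t)$ be a smooth right inverse of $E_j(t,v(t))$. We make the ansatz

$$W=v+\sum_{k=1}^{2r+2}\tau^kW_k(t,\theta),\qquad W_1=X\sin\theta+Y\cos\theta,$$

and obtain $w_\tau$ by setting $\theta=t_j/\tau^2$. Then $\tau^2P(w_\tau)=H(\tau,t,t_j/\tau^2)$, where

$$H=E_j(t,W)\,\partial_\theta W+\tau^2P(W)$$

and $P(W)$ is computed at fixed $\theta$.

The function $H$ is smooth, and its Taylor coefficients at $\tau^0$ and $\tau^1$ vanish. For $k\ge2$ the coefficient at $\tau^k$ is $E_j(t,v)\partial_\theta W_k+F_k$, where $F_k$ involves only $v,W_1,\dots,W_{k-1}$. In particular,

$$F_2=\partial_\omega E_j(t,v)[W_1]\,\partial_\theta W_1+P(v),\qquad\langle F_2\rangle=P(v)+g.$$

Define successively $W_k=-E_j^+\partial_\theta^{-1}(F_k-\langle F_k\rangle)$. By induction, outside $K$ the function $F_k$ is independent of $\theta$ and $W_k$ vanishes. The coefficient at $\tau^k$ is now $\langle F_k\rangle$, a function of $t$ alone. Taylor's formula gives

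$$P(w_\tau)-P(v)-g=\sum_{k=3}^{2r+2}\tau^{k-2}\langle F_k\rangle+\tau^{2r+1}\widetilde H(\tau,t,t_j/\tau^2)$$

with smooth $\widetilde H$. The left side vanishes outside $K$, and the right side is $O(\tau)$ in $\Vert\cdot\Vert_{r,K}$. Finally, $\Vert w_\tau-v\Vert_0=O(\tau)$. ∎

If $q=\ell+1$, the kernel is a line and the lemma yields only $g=0$. We will first oscillate along this line. The shape of that oscillation then supplies new unknowns, to which Lemma 5.2 applies in a second direction.

### 5.2 Oscillations along a line

Let $p\in\mathbb R^d\times\mathbb R^q$ be a point with $\operatorname{rk}E_i(p)=\ell$. Order the unknowns as $\omega=(\omega',s,z)\in\mathbb R^\ell\times\mathbb R\times\mathbb R^{q-\ell-1}$ and split $E_k=[\hat E_k,\hat e_k,*]$ accordingly, in such a way that $\hat E_i(p)$ is invertible. Let $\psi(t,z,y,s)$ solve

$$\partial_s\psi=-(\hat E_i^{-1}\hat e_i)(t,\psi,s,z),\qquad\psi=y\ \text{ at }s=s(p).$$

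Setting $\omega'=\psi$ makes $(t,z,y,s)$ a chart near $p$. In this chart define

$$\Lambda=(\hat E_i\,\partial_y\psi)^{-1},\qquad\Phi_k=\Lambda\hat E_k\,\partial_y\psi,\qquad b_k=\Lambda(\hat E_k\,\partial_s\psi+\hat e_k).\tag{5.1}$$

Then $\Phi_i=I_\ell$ and $b_i=0$. We shrink the chart to a box on which $\Lambda$ takes values in an open ball of invertible matrices.

Fix a smooth function $z(t)$ and drop it from the notation. As an operator in $(y,s)$, the map $P_S$ becomes

$$\mathcal P(y,s)=\Lambda^{-1}\big(\partial_iy+\Xi(y,s)\big),\qquad\Xi(y,s)=\sum_{k\ne i}(\Phi_k\partial_ky+b_k\partial_ks)-c(t,y,s),\tag{5.2}$$

with a smooth function $c$. Derivatives of $z$ enter only through $c$, and $\partial_is$ does not occur.

For smooth $y(t)$ and $\sigma(t,\theta)$ with values in the chart, define the *averaged operator*

$$\overline{\mathcal P}(y,\sigma)=\langle\Lambda(t,y,\sigma)\rangle^{-1}\big(\partial_iy+\langle\Xi(y,\sigma)\rangle\big).$$

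**Lemma 5.3** (Averaging). *Let $y$ and $\sigma$ be defined for $t\in U$, and let $\sigma$ be independent of $\theta$ outside a compact set $K\subseteq U$. Put $s_\tau(t)=\sigma(t,t_i/\tau)$. For each $r$ there are smooth $y_\tau$, equal to $y$ outside $K$, such that*

$$\Vert y_\tau-y\Vert_0+\Vert\mathcal P(y_\tau,s_\tau)-\overline{\mathcal P}(y,\sigma)\Vert_r=O(\tau).$$

*Proof.* Let $Y=y+\sum_{k=1}^{r+1}\tau^kY_k(t,\theta)$, and obtain $y_\tau$ by setting $\theta=t_i/\tau$. Then $\mathcal P(y_\tau,s_\tau)=H(\tau,t,t_i/\tau)$ with the smooth function

$$H=\Lambda(t,Y,\sigma)^{-1}\big(\tau^{-1}\partial_\theta Y+\partial_iY+\Xi(Y,\sigma)\big).$$

Put $\Lambda_0=\Lambda(t,y,\sigma)$. For $0\le k\le r$, the coefficient of $H$ at $\tau^k$ is $\Lambda_0^{-1}(\partial_\theta Y_{k+1}+F_k)$. Here $F_k$ involves only $y,\sigma,Y_1,\dots,Y_k$, and $F_0=\partial_iy+\Xi(y,\sigma)$. Define successively

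$$f_k=\langle\Lambda_0\rangle^{-1}\langle F_k\rangle,\qquad Y_{k+1}=\partial_\theta^{-1}(\Lambda_0f_k-F_k).$$

By induction, all $Y_k$ vanish outside $K$. The coefficient at $\tau^k$ is now $f_k(t)$, and $f_0=\overline{\mathcal P}(y,\sigma)$. The Taylor remainder $\tau^{r+1}\widetilde H(\tau,t,t_i/\tau)$ is $O(\tau)$ in $\Vert\cdot\Vert_{r,K}$. Outside $K$, both differences in the assertion vanish. ∎

### 5.3 Nondegenerate points

**Definition 5.4** (Nondegenerate point). The point $p$ is *nondegenerate* for $S$ if, for some chart as above and some $j\ne i$, the derivatives $\partial_s^k\gamma(p)$, $k\ge0$, of

$$\gamma=\begin{pmatrix}b_j\\ \partial_s\Phi_j\,e_1-\partial_{y_1}b_j\end{pmatrix}$$

span $\mathbb R^{2\ell}$.

For example, the equation $\partial_1y+s^2\partial_2y+\partial_2s=a$ has $\gamma=(1,2s)^\top$, so all its points are nondegenerate.

**Lemma 5.5.** *Let $S\in\mathcal R$ and $v\in C^\infty(\mathbb R^d,\mathbb R^q)$. Every neighbourhood of $S$ in $\mathcal R$ contains a system $S'$ with $P_{S'}(v)=P_S(v)$ for which all points of the graph of $v$ are nondegenerate.*

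*Proof.* Put $\kappa=2\ell+d$. Fix $i$, an ordering of the unknowns and a free index $j\ne i$. Where $\hat E_i(p)$ is invertible, the matrix

$$[\gamma,\partial_s\gamma,\dots,\partial_s^{\kappa-1}\gamma](p)\in\mathbb R^{2\ell\times\kappa}$$

is a rational function of the $\kappa$-jets in $\omega$ of $E_i$ and $E_j$ at $p$. For a fixed jet of $E_i$ it is linear in the jet of $E_j$. This linear map is onto: (5.1) can be solved for $\hat E_j$ and $\hat e_j$, so $\Phi_j$ and $b_j$ may be arbitrary polynomials in $s$. The jets for which the matrix has rank less than $2\ell$ thus form a semialgebraic set of codimension at least $\kappa-2\ell+1=d+1$.

If $\mathcal R=\Sigma^E$ and $\operatorname{rk}E=\ell$, we use only $i=1$ and $j=2$. In the other cases every $i$ has a free partner $j\ne i$, and outside $\mathbb W$ some $E_i$ has rank $\ell$. By Lemma 2.2, the jets of the free matrices at degenerate points therefore lie in a semialgebraic set of codimension greater than $d$.

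For free $k$, let $\pi_k$ be a matrix polynomial on $\mathbb R^q$ of degree at most $\kappa$. Put

$$E_k'=E_k+\pi_k\big(\omega-v(t)\big),\qquad a'=a+\sum_{k\text{ free}}\pi_k(0)\,\partial_kv(t).$$

This preserves $P_S(v)$ and translates the jets along the graph by the constant $\pi$. Lemma 2.3 provides arbitrarily small suitable $\pi$. ∎

**Proposition 5.6.** *Let $v$ be smooth on an open set $U$, and let all points of its graph be nondegenerate for $S$. Then every $g\in C_c^\infty(U,\mathbb R^\ell)$ is attainable at $v$ in $U$.*

*Proof.* Every nondegenerate point has a chart on the whole of which the derivatives $\partial_s^k\gamma$ span $\mathbb R^{2\ell}$. In steps (A) to (D) we prove the assertion for every smooth $v$ whose graph lies in one such chart. Write $v$ as $(z,y^0,s^0)$, keep $z$ fixed, and fix $r$.

(A) *The first oscillation.* Choose $\chi\in C_c^\infty(U,[0,1])$ with $\chi=1$ on an open set $U'\supseteq\operatorname{supp}g$. Put

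$$\sigma^0=s^0+\delta\chi\cos\theta.$$

The function $\overline{\mathcal P}(y^0,\sigma^0)$ is smooth in $(\delta,t)$. It equals $P_S(v)$ if $\delta=0$ or $t\notin\operatorname{supp}\chi$. Hence

$$\Vert\overline{\mathcal P}(y^0,\sigma^0)-P_S(v)\Vert_r=O(\delta).\tag{5.3}$$

Fix a small $\delta>0$.

(B) *New unknowns.* Let $\rho(t,\theta)=\gamma(t,y^0(t),\sigma^0(t,\theta))$. The Gram matrix $\Gamma=\langle\rho\rho^\top\rangle$ is invertible on $U'$. Otherwise, for some $t\in U'$, a nontrivial linear combination of the components of $\gamma(t,y^0(t),\cdot)$ would vanish on $[s^0(t)-\delta,s^0(t)+\delta]$. This contradicts the choice of the chart.

Keep $\rho$ fixed. For $\mathbb R^{2\ell}$-valued functions $\mu(t)$ define

$$\widetilde P(y,\mu)=\overline{\mathcal P}(y,\sigma^0+\rho^\top\mu).$$

Near the graph of $(y^0,0)$ this is an operator of the form (1.1) with $3\ell$ unknowns. Its coefficient of $\partial_j(y,\mu)$ is $\widetilde E_j=\langle\Lambda\rangle^{-1}\Theta$, where

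$$\Theta=\big[\langle\Phi_j\rangle,\ \langle b_j\rho^\top\rangle\big]$$

and $\Lambda,\Phi_j,b_j$ are evaluated at $(t,y,\sigma^0+\rho^\top\mu)$. At $(y^0,0)$ the block $\langle b_j\rho^\top\rangle$ is the upper half of $\Gamma$. So $\widetilde E_j$ has rank $\ell$ there for $t\in U'$.

(C) *The second oscillation.* In this step all coefficients are evaluated at $(y^0,0)$. On $U'$ define

$$\mu_X=\Gamma^{-1}\begin{pmatrix}-\langle\Phi_j\rangle e_1\\0\end{pmatrix},\qquad\mu_Y=\Gamma^{-1}\begin{pmatrix}0\\2\langle\Lambda\rangle g\end{pmatrix},$$

and put $X=(e_1,\mu_X)$ and $Y=(0,\mu_Y)$. Then $\Theta X=\Theta Y=0$. Writing a prime for the derivative with respect to $(y,\mu)$, we have

$$\begin{aligned}\Theta'[Y]X&=\big\langle(\partial_s\Phi_j\,e_1+\partial_sb_j\,\rho^\top\mu_X)\,\rho^\top\mu_Y\big\rangle,\\ \Theta'[X]Y&=\big\langle(\partial_{y_1}b_j+\partial_sb_j\,\rho^\top\mu_X)\,\rho^\top\mu_Y\big\rangle.\end{aligned}$$

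The difference is the lower half of $\Gamma\mu_Y$, which is $2\langle\Lambda\rangle g$. The derivative of $\langle\Lambda\rangle^{-1}$ does not contribute to the corresponding expression for $\widetilde E_j$, because $\Theta X=\Theta Y=0$. Therefore

$$\tfrac12\big(\widetilde E_j'[Y]X-\widetilde E_j'[X]Y\big)=g.$$

The field $Y$ is supported in $\operatorname{supp}g$. So the identity persists when $X$ is multiplied by a function in $C_c^\infty(U')$ that equals $1$ on $\operatorname{supp}g$. Lemma 5.2 now gives $(y^1,\mu)$, equal to $(y^0,0)$ outside a compact subset of $U'$, for which

$$\Vert(y^1-y^0,\mu)\Vert_0+\Vert\overline{\mathcal P}(y^1,\sigma^0+\rho^\top\mu)-\overline{\mathcal P}(y^0,\sigma^0)-g\Vert_r\tag{5.4}$$

is as small as we wish.

(D) *Return to the original system.* Apply Lemma 5.3 to $y^1$ and $\sigma^0+\rho^\top\mu$, with $K=\operatorname{supp}\chi$. Let $w$ be the map with coordinates $(z,y_\tau,s_\tau)$. It equals $v$ outside $K$. Choose first $\delta$, then the quantity (5.4), and finally $\tau$ sufficiently small. By (5.3), both $\Vert w-v\Vert_0$ and $\Vert P_S(w)-P_S(v)-g\Vert_r$ are then less than any given $\eta$.

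(E) *The general case.* Cover $\operatorname{supp}g$ by finitely many open sets $U_k$, relatively compact in $U$, such that the graph of $v$ over $\overline{U_k}$ lies in one chart. Write $g=\sum g_k$ with $g_k\in C_c^\infty(U_k)$, and attain $g_1,g_2,\dots$ in turn. If the corrections are uniformly small enough, the graph of every intermediate map over $U_k$ stays in the $k$-th chart, so (A) to (D) apply to it. The finitely many errors add up. ∎

## 6 Controllability and stabilizability

### 6.1 Approximation by solutions

**Theorem 6.1.** *Let $\mathcal R$ be admissible. There is a generic set $\mathcal G\subseteq\mathcal R$ such that the following holds for every $S\in\mathcal G$, every open $\Omega\subseteq\mathbb R^d$ and all continuous maps $v:\Omega\to\mathbb R^q$ and $\varepsilon:\Omega\to(0,\infty)$.*

*(i) Suppose that $v$ is a regular solution near a relatively closed, possibly empty set $K\subseteq\Omega$. Then there is a regular solution $w$ on $\Omega$ with $|w-v|<\varepsilon$ and $w=v$ near $K$.*

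*(ii) Suppose that $v$ is any solution near a compact set $K\subseteq\Omega$, and let $r\in\mathbb N$ and $\eta>0$. Then there is a regular solution $w$ on $\Omega$ with $|w-v|<\varepsilon$ and $\Vert w-v\Vert_{r,K}<\eta$.*

*Proof.* (A) *Definition of $\mathcal G$.* Consider the countably many open sets

$$O=\{w\in C^\infty(Q,\mathbb R^q)\mid\Vert w-\varphi\Vert_{r,K}<\eta,\ \Vert w-\varphi\Vert_{0,Q}<\eta\}.$$

Here $Q$ is a closed ball of integer radius about $0$, and $K\subseteq Q$ is a finite, possibly empty union of closed balls with rational centres and radii. The map $\varphi$ is polynomial with rational coefficients, $r\in\mathbb N$, and $\eta>0$ is rational.

Let $\mathcal A_O$ be the set of systems in $\mathcal R$ that have a regular solution in $O$. It is open by Lemma 4.3(i). Let $\mathcal G$ be the generic set that Lemma 2.4 assigns to the sets $\mathcal A_O$, and fix $S\in\mathcal G$.

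(B) *Claim: let $v$ be continuous on $\mathbb R^d$ and a solution near a compact set $K\subseteq\operatorname{int}Q$. Then for each $r$ there are regular solutions $w$ on $Q$ with $\Vert w-v\Vert_{r,K}+\Vert w-v\Vert_{0,Q}$ arbitrarily small.*

After enlarging $K$ slightly, we may assume that it is of the form in (A). After a uniformly small change away from $K$, we may assume that $v$ is smooth. Then $v$ lies in sets $O$ with arbitrarily small $\eta$. By the choice of $\mathcal G$, it suffices to show that $S$ lies in the closure of $\mathcal A_O$ for each such $O$.

Let $\mathcal N$ be an open neighbourhood of $S$. By Lemma 5.5, there is an $S_1\in\mathcal N$ with $P_{S_1}(v)=P_S(v)$ for which the graph of $v$ is nondegenerate. Choose $\chi\in C_c^\infty(\mathbb R^d)$ with $\chi=1$ on $Q$. The map $g=-\chi P_S(v)$ has compact support in $U=\mathbb R^d\setminus K$. Proposition 5.6 gives $h_k\in C_c^\infty(U)$ with $\Vert h_k\Vert_0<1/k$ and

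$$P_{S_1}(v+h_k)=(1-\chi)P_S(v)+f_k,\qquad\Vert f_k\Vert_k<1/k.$$

Let $S_2$ arise from $S_1$ by adding $f_k(t)$ to the coefficient $a$. Then $v+h_k$ solves $S_2$ exactly on $Q$. For large $k$ we have $S_2\in\mathcal N$ and $v+h_k\in O$. By Lemma 4.2, $\mathcal N$ meets $\mathcal A_O$.

(C) *Claim: if $v$ is a regular solution near $K$, then in (B) one can achieve $w=v$ near $K$.*

Assume $K\ne\emptyset$. Let $v$ be a regular solution on an open set $U_0$ with $K\subseteq U_0\subseteq Q$. Choose $\chi\in C_c^\infty(U_0,[0,1])$ with $\chi=1$ near $K$. Choose a compact domain $G\subseteq U_0\setminus K$ with smooth boundary whose interior contains the closure $G_0$ of $\{0<\chi<1\}$.

Apply (B) with $G$ in place of $K$. This gives a regular solution $\tilde w$ on $Q$ that is as close to $v$ as we wish, both uniformly on $Q$ and in $C^\infty(G)$. The map $w'=\chi v+(1-\chi)\tilde w$ is smooth, and it is a regular solution outside $G_0$. Hence $P_S(w')\in C_0^\infty(G)$. Lemma 4.3(ii), applied at $v|_G$, gives a small $h\in C_0^\infty(G)$ such that $w'+h$ is a regular solution on $G$. Extend $h$ by zero and put $w=w'+h$.

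(D) *Proof of (i).* Exhaust $\Omega$ by compact sets $K_k$ with $K_0=\emptyset$ and $K_k\subseteq\operatorname{int}K_{k+1}$. Put $w_0=v$. Suppose that $w_k$ is continuous on $\Omega$ and a regular solution near $K\cup K_k$.

Apply (C) to a continuous extension of $w_k|_{K_{k+3}}$, the compact set $K_k\cup(K\cap K_{k+2})$ and a large ball $Q$. Call the resulting solution $\tilde w$. Choose $\chi\in C_c^\infty(\operatorname{int}K_{k+2},[0,1])$ with $\chi=1$ near $K_{k+1}$, and put

$$w_{k+1}=w_k+\chi(\tilde w-w_k).$$

Then $w_{k+1}$ equals $w_k$ near $K\cup K_k$ and is a regular solution near $K\cup K_{k+1}$. We can arrange that $|w_{k+1}-w_k|<2^{-k-1}\varepsilon$. The sequence is eventually constant on each compact subset of $\Omega$, and its limit has the required properties.

(E) *Proof of (ii).* Choose $\chi\in C_c^\infty(\Omega,[0,1])$ with $\chi=1$ near $K$. By (B), there is a regular solution $\tilde w$ near $\operatorname{supp}\chi$ with $\Vert\tilde w-v\Vert_{r,K}<\eta$ and $|\tilde w-v|<\varepsilon/2$ on $\operatorname{supp}\chi$. Apply (i) to $v+\chi(\tilde w-v)$ and $\varepsilon/2$. ∎

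### 6.2 Complete controllability

**Definition 6.2** (Completely controllable). The system $S$ is *completely controllable* if for every $T>0$ and all continuous $w^0,w^T:\mathbb R^{d-1}\to\mathbb R^q$ there is a continuous map $w$ on $[0,T]\times\mathbb R^{d-1}$ that is a solution in the interior and satisfies $w(0,\cdot)=w^0$ and $w(T,\cdot)=w^T$.

No bound is imposed on the derivatives of $w$ near the two end times.

**Corollary 6.3.** *Every $S\in\mathcal G$ is completely controllable.*

*Proof.* Apply Theorem 6.1(i) with $\Omega=(0,T)\times\mathbb R^{d-1}$, $K=\emptyset$, $v=(1-t_1/T)w^0+(t_1/T)w^T$ and $\varepsilon=t_1(T-t_1)$. ∎

### 6.3 Controllability and stabilizability in the behavioural sense

Controllability in the behavioural sense means that solutions given on separated sets can be patched [PS98]. We obtain this exactly for regular solutions, and up to an arbitrarily small error for all solutions. The behaviour carries the topology of locally uniform convergence of all derivatives.

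**Corollary 6.4.** *Let $S\in\mathcal G$. Let $w_1,w_2$ be solutions near disjoint closed sets $K_1,K_2\subseteq\mathbb R^d$.*

*(i) If $w_1$ and $w_2$ are regular, some regular $w\in\mathfrak B_S$ equals $w_k$ near $K_k$ for $k=1,2$.*

*(ii) If $K_1$ and $K_2$ are compact, then for all $r$ and $\eta>0$ some regular $w\in\mathfrak B_S$ satisfies $\Vert w-w_k\Vert_{r,K_k}<\eta$ for $k=1,2$.*

*(iii) The regular solutions are generic in $\mathfrak B_S$.*

*Proof.* For (i) and (ii), apply Theorem 6.1 to a continuous map that equals $w_k$ near $K_k$. For (iii), regularity on a given closed ball is an open condition in $\mathfrak B_S$, and it is dense by Theorem 6.1(ii). ∎

**Corollary 6.5** (Stabilizability). *Let $S\in\mathcal G$, let $w_1\in\mathfrak B_S$ be regular, and let $\varepsilon:\mathbb R^d\to(0,\infty)$ be continuous. Then some $w\in\mathfrak B_S$ equals $w_1$ for $t_1\le0$ and satisfies $|w|<\varepsilon$ for $t_1\ge1$.*

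*Proof.* Apply Theorem 6.1(i) to $K=\{t_1\le0\}$ and $v=\chi(t_1)w_1$, where $\chi=1$ near $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$. ∎

Thus any rate of decay can be prescribed, although $0$ need not be a solution.

### 6.4 The conditions on the dimensions

**Proposition 6.6.**

*(i) Let $\ell>q$. In every reference set, a generic system has no solution on any nonempty open set.*

*(ii) Let $d=1$ and $q=\ell+1$, or let $\ell=q=1$. If $\operatorname{rk}E_1(0,0)=\ell$, which is a generic condition in $\Sigma$, then some continuous map is not a uniform limit of solutions.*

*Proof.* (i) Consider the equations $\partial^\alpha P_S(w)(t)=0$ for $|\alpha|\le N$. They express the pure $t$-derivatives $\partial_t^\alpha a$ at $(t,w(t))$ through the other derivatives of the coefficients and the $(N+1)$-jet of $w$. The $N$-jets of the coefficients for which they are solvable therefore form a semialgebraic set of codimension at least

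$$\ell\tbinom{N+d}d-q\tbinom{N+1+d}d.$$

Its closure has the same codimension, which exceeds $d+q$ for large $N$. The systems whose jets avoid this closure over a given closed ball in $\mathbb R^{d+q}$ form an open set. This set is dense by Lemma 2.3, applied to polynomial perturbations of $a$ and the free matrices.

(ii) In the first case, the normal form (5.2) near $(0,0)$ reads $\dot y=c(t,y,s)$. So a uniform limit of solutions whose graph lies in the chart has a locally Lipschitz $y$-component.

In the second case, the graph of a solution is a union of integral curves of the vector field $(E_1,\dots,E_d,a)$. So the graph of a uniform limit $v$ with $v(0)=0$ contains an arc of the integral curve through the origin. Neither property holds for all continuous maps. ∎

We finally return to systems with distinguished inputs.

**Corollary 6.7.** *Let $d\ge2$, $E\in\mathbb R^{\ell\times n}$ and $B\in\mathbb R^{\ell\times m}$ with $\operatorname{rk}B=m<\ell$. If $d=2$, assume $\operatorname{rk}[E,B]=\ell$ in part (i). For generic smooth $(A_2,\dots,A_d,a)$ the following holds.*

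*(i) If $\ell<n+m$, the state trajectories $x$ of (1.2) satisfy the conclusions of Theorem 6.1 and Corollaries 6.3 to 6.5. Regularity refers to the system (6.1) below. The input is smooth on the open set on which the equation is solved.*

*(ii) If $\ell>n+m$, then (1.2) has no solution on any nonempty open set.*

*Proof.* Choose $\Pi\in\mathbb R^{(\ell-m)\times\ell}$ with $\ker\Pi=\operatorname{im}B$. A smooth $x$ solves (1.2) for some $u$ if and only if

$$\Pi E\,\partial_1x-\sum_{j=2}^d\Pi A_j(t,x)\,\partial_jx-\Pi a(t,x)=0.\tag{6.1}$$

In that case $u$ is unique and smooth. The system (6.1) lies in $\Sigma^{\Pi E}$ and has $\ell-m$ equations for $n$ unknowns. In case (i) this reference set is admissible. Since $\Pi$ is onto, the map from $(A_2,\dots,A_d,a)$ to (6.1) is continuous and open, so preimages of generic sets are generic. Now apply Theorem 6.1 and Proposition 6.6(i). ∎

## 7 Outlook

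Three questions remain open.

First, the set $\mathcal G$ is residual but not explicit, so Theorem 6.1 does not decide whether a given system is controllable. The proof also needs coefficients that depend on $t$. A version in Wonham's algebraic sense, for polynomial coefficients independent of $t$, would require a different last step, for instance quantitative bounds for the inverse (4.1) along the oscillating maps of Section 5.

Second, irregular solutions are patched only approximately. Lemma 4.3(ii) cannot be expected for them, since singular curves can be rigid already for $d=1$ [BH93]. This does not rule out exact patching by other means.

Third, for square systems Proposition 6.6 covers only $\ell=q=1$. I do not know whether the solutions of a generic system can be uniformly dense for some $\ell=q\ge2$.
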